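\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}

\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\renewcommand{\H}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\n}{\mathsf{n}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\Haus}{Haus}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\Def}{Def}

\title{Limits of Vanishing-Residual Trajectories and Sharp Stability
Thresholds for Prox-Regular Sweeping Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

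\begin{document}
\maketitle

\begin{abstract}
We ask which curves are uniform limits of trajectories with vanishing
Br\'ezis--Ekeland--Nayroles residual when a prox-regular moving set in a
Hilbert space is perturbed and the variations of the trajectories are not
assumed bounded. For continuous moving sets with bounded values and bounded
retraction, a continuous selection is such a limit if and only if it obeys
the sweeping law at the times when it is the vertex of a solid cone inside
the constraint. At all other times it is arbitrary.

We then determine how long the approximating trajectories must be. If they
have variation $V_n$ and residual $r_n$, and the sets are
$\rho$-prox-regular with Hausdorff error $\epsilon_n$, then the squared
$L^1$ defect of the limit in the normal-cone inclusion is at most
$\liminf\frac2\rho V_n(r_n+\epsilon_nV_n)$. When the values of the moving
set have empty interior, equality is attained for every continuous selection
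of bounded variation. Finally, solutions are stable under perturbations with
bounded $p$-variation exactly for $p<3/2$, with the optimal rate
$\epsilon^{3/2-p}$.
\end{abstract}

\section{Introduction}

Let $\H\ne\{0\}$ be a real Hilbert space and let $C(t)\subset\H$ be a closed
set depending on $t\in[0,T]$. Moreau's sweeping process \cite{Moreau}
describes a point that moves only when the set pushes it:
\begin{equation}\label{SP}
x(t)\in C(t),\qquad
\frac{dx}{|dx|}(t)\in-N^P(C(t);x(t))\quad\text{for $|dx|$-a.e. }t\in[0,T].
\end{equation}
Here $x$ is right-continuous with bounded variation, and $N^P$ is the
proximal normal cone. The problem is well posed for $\rho$-uniformly
prox-regular sets whose retraction is bounded and right-continuous, with
jumps smaller than $\rho$ \cite{Recupero}.

Garrido and Vilches \cite{GV} recently characterized the solutions of
\eqref{SP} as the zeros of a variational residual, in the manner of Br\'ezis,
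Ekeland and Nayroles \cite{BE,Nayroles}. Their residual comes from an
integral inequality with a quadratic correction term; a Kurzweil-integral
form of that inequality appears in \cite{KMR}. They deduce that a uniform
limit of trajectories $x_n$ with vanishing residual for approximating sets
$C_n$ solves \eqref{SP}, provided that the velocities are bounded in some
$L^p$ with $p>1$ and the variation measures converge
\cite[Theorem~6.1]{GV}. This proviso concerns the trajectories rather than
the data, and it leads to the question studied here.
\begin{quote}
\emph{Which curves are limits of trajectories with vanishing residual when
nothing is assumed about their variations, and how long must the
trajectories be in order to reach a given curve?}
\end{quote}

The first part has a geometric answer (Theorem~\ref{thm:closure}). The
sweeping law survives at the points where the constraint has an interior
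cone, and no trace of it survives elsewhere. For example, every continuous
curve on a motionless circle is a uniform limit of exact solutions, for
moving sets that converge uniformly to the circle and have the same
prox-regularity constant.

For the second part, let $\Def_C(x)$ be the integral with respect to $|dx|$
of the distance from $-dx/|dx|$ to the normal cone. Let $V_n$ be the
variation of $x_n$, $r_n\ge0$ the size of its residual, and $\epsilon_n$ the
uniform Hausdorff distance from $C_n$ to $C$. Theorem~\ref{thm:main} states
that
\begin{equation}\label{main}
\Def_C(x)^2\le\liminf_{n\to\infty}\frac{2}{\rho}\,V_n\,(r_n+\epsilon_nV_n),
\end{equation}
with jumps allowed in both the sets and the trajectories. Hence the limit is
a solution as soon as $r_nV_n\to0$ and $\epsilon_nV_n^2\to0$. The inequality
is sharp curve by curve. If $C$ is continuous and its values have empty
interior, then for every continuous selection $x$ of bounded variation the
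least possible value of the right-hand side is exactly $\Def_C(x)^2$
(Theorem~\ref{thm:cost}).

The same method gives a criterion on the data alone. Perturbations of size
$\epsilon$ with a common bound on their $p$-variation move the solution by
$O(\epsilon^{3/2-p})$ if $1\le p<3/2$ (Theorem~\ref{thm:pvar}). This rate is
optimal, and stability fails at $p=3/2$. On the H\"older scale, the critical
exponent is $2/3$.

The earlier stability results for prox-regular sets that we know of keep the
variations bounded. They do so by assumption, as in \cite{GV,KR} and
\cite[Theorem~4.1]{RS}, or through a uniform interior condition, as in
\cite{CMM,GKV,KMR,RS}. The usual Gronwall argument produces a factor of
order $e^{V_n/\rho}$, so it tolerates only logarithmic growth of $V_n$.
Error identities for convex Br\'ezis--Ekeland--Nayroles functionals are given
in \cite{AKK}. The Filippov theorem of \cite{JNV} starts from a pointwise
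defect in the inclusion, whereas in \eqref{main} the defect is the
conclusion. Since \eqref{main} is quantitative, we assume Hausdorff
convergence and bounded retraction of $C$; these conditions on the sets are
not required in \cite[Theorem~6.1]{GV}.

Our main tool shadows an approximate trajectory by a forced catching-up
sequence, in which a force acts only when needed to keep the two within a
given distance. This is a dynamic analogue of the Br{\o}ndsted--Rockafellar
theorem \cite{BR}. The converse constructions rest on the classical fact
that fast oscillations can create a drift (see, e.g., \cite{KJ}), and they
are assembled in the spirit of convex integration \cite{Gromov}.

Section~\ref{s2} collects notation and preliminary facts. Section~\ref{s3}
gives the geometric framework and an explicit example of drift.
Section~\ref{s4} proves \eqref{main}. Section~\ref{s5} characterizes the
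limits and proves sharpness. Section~\ref{s6} treats perturbations of bounded
$p$-variation.

\section{Notation and Preliminary Results}\label{s2}

We write $\B_r(x)$ and $\B_r[x]$ for open and closed balls, $d(x;S)$ for the
distance to $S$, and
\[
\exc(A,B):=\sup_{a\in A}d(a;B),\qquad
\Haus(A,B):=\max\{\exc(A,B),\exc(B,A)\}.
\]

\subsection{Prox-regular Sets}

For a closed set $S$ and $y\in S$, the cone $N^P(S;y)$ consists of the
vectors $\zeta$ for which there is $\sigma\ge0$ with
$\langle\zeta,z-y\rangle\le\sigma\|z-y\|^2$ for all $z\in S$. Given
$\rho\in\,]0,\infty]$, a nonempty closed set $S$ is \emph{$\rho$-uniformly
prox-regular}, or \emph{$\rho$-prox-regular} for short, if
\begin{equation}\label{pr}
\langle\zeta,z-y\rangle\le\frac{\|\zeta\|}{2\rho}\|z-y\|^2
\qquad\text{for all }y,z\in S,\ \zeta\in N^P(S;y).
\end{equation}
We use the following standard properties of such sets \cite{CT,PRT}. The
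cones $N^P(S;y)$ are closed and convex. If $\n$ is a unit normal at $y$, then
$d(y+h\n;S)=h$ for every real $h\in[0,\rho]$. The projection $\proj_S$ is
well defined and continuous on $\{p:d(p;S)<\rho\}$, and
$p-\proj_S(p)\in N^P(S;\proj_S(p))$. It is immediate from \eqref{pr} that
\begin{equation}\label{pr2}
\langle\zeta,a-y\rangle\le\|\zeta\|
\Big(\epsilon+\frac{(\|a-y\|+\epsilon)^2}{2\rho}\Big)
\qquad\text{if }\zeta\in N^P(S;y)\text{ and }d(a;S)\le\epsilon .
\end{equation}
The next fact is known (cf.\ \cite{Shapiro}); we include its short proof.

\begin{lemma}\label{lem:der}
Let $S$ be $\rho$-prox-regular, $x\in S$ and $\xi\in\H$. Write
$\xi=\zeta+\tau$, where $\zeta$ is the projection of $\xi$ onto $N^P(S;x)$.
Then $\tau_h:=(\proj_S(x+h\xi)-x)/h\to\tau$ as $h\downarrow0$.
\end{lemma}

\begin{proof}
The vector $\zeta_h:=\xi-\tau_h$ is normal to $S$ at $x+h\tau_h$, and
$\|\zeta_h\|\le\|\xi\|$. Let $(\zeta_h,\tau_h)\rightharpoonup(\zeta',\tau')$
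along a sequence $h\downarrow0$. By \eqref{pr}, $\zeta'\in N^P(S;x)$, the
vector $\tau'$ belongs to the polar cone, and
$-\langle\zeta_h,\tau_h\rangle\le O(h)$. Therefore
\[
\limsup\|\tau_h\|^2\le\langle\xi,\tau'\rangle
=\langle\zeta',\tau'\rangle+\|\tau'\|^2\le\|\tau'\|^2 .
\]
So the convergence is strong and $\langle\zeta',\tau'\rangle=0$. Uniqueness
of the orthogonal decomposition along polar cones gives $\tau'=\tau$.
\end{proof}

\subsection{Residual and Defect}

From now on $\rho\in\,]0,\infty[$ is fixed. A \emph{moving set} is a map
$D\colon[0,T]\rightrightarrows\H$ with $\rho$-prox-regular values such that
$t\mapsto d(p;D(t))$ is Borel for each $p\in\H$. The last condition holds if
$D$ is lower semicontinuous or has bounded retraction. An \emph{admissible
trajectory} for $D$ is a right-continuous selection $x$ of bounded variation.
Its differential measure is given by $dx(]a,b])=x(b)-x(a)$ and
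$dx(\{0\})=0$, and $w:=dx/|dx|$ has norm one. Put
\[
g(t,z):=\langle w(t),x(t)-z\rangle-\frac{\|x(t)-z\|^2}{2\rho}
=\frac{\rho^2-\|x(t)-\rho w(t)-z\|^2}{2\rho},
\]
and
\[
e(t):=\sup_{z\in D(t)}g(t,z)=\frac{\rho^2-d(x(t)-\rho w(t);D(t))^2}{2\rho},
\qquad
\delta(t):=d\big(-w(t);N^P(D(t);x(t))\big).
\]
Both functions are nonnegative and bounded. They are also measurable; for
$\delta$ this holds because Lemma~\ref{lem:der} gives
$\delta(t)^2=1-\lim_{h\downarrow0}h^{-2}d(x(t)-hw(t);D(t))^2$. The
\emph{residual} and the \emph{defect} of $x$ are
\[
\mathcal R_D(x):=\int e\,|dx|,\qquad \Def_D(x):=\int\delta\,|dx| .
\]
Each vanishes exactly when $x$ is a \emph{solution} for $D$, that is, when
\eqref{SP} holds with $D$ in place of $C$. Since
$(d-\epsilon)_+^2\ge d^2-2\rho\epsilon$ for $0\le d\le\rho$, we also have
\begin{equation}\label{test}
g(t,z)\le e(t)+\epsilon\qquad\text{whenever }d(z;D(t))\le\epsilon .
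\end{equation}

In this notation, the residual of \cite{GV} with respect to a Radon measure
$\nu\gg|dx|$ is
\[
\mathcal E_\nu(x)=-\sup\Big\{\int g(t,y(t))\,|dx|(t):
y\text{ continuous},\ y(t)\in D(t)\ \nu\text{-a.e.}\Big\}.
\]
It is studied there under the following \emph{extension property}. Given a
bounded selection and $\eta>0$, there is $R>0$ such that every continuous
selection on a compact set of times that stays within $\eta$ of the given one
extends to a continuous selection on $[0,T]$ bounded by $R$. The next lemma,
which is implicit in the proof of \cite[Theorem~4.6]{GV}, shows that we are
working with the same quantity.

\begin{lemma}
If $D$ has the extension property, then $\mathcal R_D(x)=-\mathcal E_\nu(x)$.
\end{lemma}

\begin{proof}
Clearly $-\mathcal E_\nu(x)\le\mathcal R_D(x)$. Extending from a single time,
we see that every point of $D(t)$ lies on a continuous selection. On a compact
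set where $x$ and $w$ are continuous, $e$ is thus the supremum of the
continuous functions $g(\cdot,y(\cdot))$, with $y$ a continuous selection. By
the Lindel\"of property, countably many $y$ suffice. Lusin's theorem now gives
continuous selections $y_j$ with $e=\sup_jg(\cdot,y_j)$ $|dx|$-a.e.

For each $k$ we have $\max_{j\le k}g(\cdot,y_j)=g(\cdot,z_k)$ for a bounded,
strongly measurable selection $z_k$. By Lusin's theorem and the extension
property, $z_k$ agrees, outside sets of arbitrarily small measure, with
continuous selections having a common bound. Hence
$\int g(\cdot,z_k)\,|dx|\le-\mathcal E_\nu(x)$, and we let $k\to\infty$.
\end{proof}

\section{Geometric Framework and an Example of Drift}\label{s3}

We consider the following assumptions on the limit moving set $C$.
\begin{enumerate}
\item[$(\mathsf A_1)$] Each $C(t)$ is $\rho_0$-prox-regular, where
$\rho\le\rho_0\le\infty$.
\item[$(\mathsf A_2)$] There is a finite positive Borel measure $\lambda$ on
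$[0,T]$ such that $\exc(C(a),C(b))\le\lambda(]a,b])$ whenever $a\le b$
(bounded retraction).
\item[$(\mathsf A_3)$] The map $C$ is continuous for the Hausdorff distance.
\end{enumerate}
The last one is used only in Section~\ref{s5}.

\begin{definition}
Let $x\colon[0,T]\to\H$. An \emph{approximation} of $(C,x)$ is a sequence of
moving sets $C_n$ and admissible trajectories $x_n$ for $C_n$ such that
\[
\|x_n-x\|_\infty\to0,\qquad
\epsilon_n:=\sup_t\Haus(C_n(t),C(t))\to0,\qquad
r_n:=\mathcal R_{C_n}(x_n)\to0 .
\]
It is \emph{exact} if $r_n=0$ for all $n$. With $V_n:=\var(x_n;[0,T])$, its
\emph{cost} is
\[
\Lambda:=\liminf_{n\to\infty}\frac2\rho\,V_n(r_n+\epsilon_nV_n)\in[0,\infty].
\]
\end{definition}

The limit $x$ is then a right-continuous selection of $C$ with left limits.
It need not be a solution, even when $C$ is a fixed straight line.

\begin{example}[A travelling wave]\label{ex}
Let $\H=\R^2$, $\rho=1$ and $C(t)=\R\times\{0\}$. For $0<\epsilon<1$,
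$p\ge1$ and $\omega:=\epsilon^{-p}$, put
\[
D_\epsilon(t):=\big\{\big(a,\epsilon\sin(\omega t-a/\sqrt\epsilon)\big):
a\in\R\big\}.
\]
This is the graph of a function whose second derivative is bounded by $1$,
so it is $1$-prox-regular. Moreover,
\[
\Haus(D_\epsilon(t),C(t))=\epsilon,\qquad
\Haus(D_\epsilon(t),D_\epsilon(t'))\le\epsilon\min\{2,\omega|t-t'|\}
\le2|t-t'|^{1/p}.
\]
Write the solution issued from the origin as
$x_\epsilon=(a,\epsilon\sin\varphi)$, with
$\varphi=\omega t-a/\sqrt\epsilon$. Its velocity is normal to the graph
exactly when $\dot a=\epsilon^{3/2}\dot\varphi\cos^2\varphi$. This gives
$\dot\varphi=\omega/(1+\epsilon\cos^2\varphi)$, and hence
\begin{equation}\label{drift}
a(t)=\epsilon^{3/2}\Big(\frac{\varphi(t)}2+\frac{\sin2\varphi(t)}4\Big)
=\frac t2\,\epsilon^{3/2-p}\,(1+O(\epsilon))+O(\epsilon^{3/2}).
\end{equation}
For $p=3/2$, the solutions $x_\epsilon$ have variation $O(\epsilon^{-1/2})$
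and converge uniformly to $(t/2,0)$, although every solution for $C$ is
constant. Selections of these graphs are determined by their first
coordinate, so the extension and approximation properties of selections
required in \cite[Theorem~6.1]{GV} hold. Only hypothesis~(a) of that
theorem, which concerns the velocities, fails.
\end{example}

The drift is possible because the line can push from both sides. The next
definition isolates this feature.

\begin{definition}
A point $x\in S$ is \emph{thick} if there are a unit vector $u$ and
$\gamma\in\,]0,1]$ such that $\B_{\gamma h}[x+hu]\subset S$ for all small
$h>0$. Otherwise it is \emph{thin}.
\end{definition}

All points of a set with empty interior are thin, and so is the tip of an
outward cusp. Part~(a) below is a pointwise form of
\cite[Proposition~4.3]{GKV}, with the same proof.

\begin{lemma}\label{lem:thin}
Let $S$ be $\rho$-prox-regular and $x\in S$.
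\begin{enumerate}
\item[(a)] Suppose that there are a unit vector $u$ and $\gamma,\kappa>0$
such that $\langle\n,u\rangle\le-\gamma$ for all unit normals $\n$ at points
of $S\cap\B_\kappa(x)$. Then $x$ is thick.
\item[(b)] If $x$ is thin and $\kappa>0$, there are finitely many points
$z_j\in S\cap\B_\kappa(x)$, unit vectors $\n_j\in N^P(S;z_j)$ and weights
$\alpha_j>0$ with $\sum\alpha_j=1$ and $\|\sum\alpha_j\n_j\|<\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may assume $\gamma\le1$. Let $h$ be small and suppose that
$p\in\B_{\gamma h/2}[x+hu]\setminus S$. Put $y:=\proj_S(p)$ and
$\n:=(p-y)/\|p-y\|$. Then $\|y-x\|\le3h<\kappa$, so
\[
\frac{\gamma h}2\le\langle\n,x-p\rangle\le\langle\n,x-y\rangle
\le\frac{9h^2}{2\rho}.
\]
This is impossible for small $h$.

(b) Otherwise $0$ lies outside the closed convex hull of these unit normals,
and the separation theorem gives the hypothesis of~(a).
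\end{proof}

\section{Shadowing and a Sharp Stability Inequality}\label{s4}

We replace an approximate trajectory, whose length may be very large, by a
nearby catching-up sequence subject to an external force. The total force
controls both the length of the new sequence and the defect of the limit.

\begin{definition}
Let $S_0,\dots,S_N$ be $\rho$-prox-regular and $\ell_i:=\exc(S_{i-1},S_i)$.
A \emph{chain} for $(S_i)$ consists of points $y_i\in S_i$ and, for $i\ge1$,
vectors $f_i,\zeta_i$ such that
\[
y_i-y_{i-1}=f_i-\zeta_i,\qquad \zeta_i\in N^P(S_i;y_i),\qquad
\|\zeta_i\|\le2(\ell_i+\|f_i\|).
\]
Its \emph{force} is $F:=\sum_i\|f_i\|$.
\end{definition}

\begin{lemma}\label{lem:chain}
Let $0\le\epsilon<s\le\rho/12$ and $q:=2\epsilon/s+4s/\rho$. Let
$x_0,\dots,x_N\in\H$ satisfy $d(x_i;S_i)\le\epsilon$ and
$\|x_i-x_{i-1}\|+\ell_i\le\rho/2$. Then there is a chain for $(S_i)$ such
that the vectors $u_i:=x_i-y_i$ satisfy $\|u_i\|\le s$ and
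\begin{equation}\label{energy}
s(1-q)F+\frac12\sum_i\|u_i-u_{i-1}\|^2
\le\sum_i\langle u_i,x_i-x_{i-1}\rangle+sq\sum_i\ell_i+s\epsilon .
\end{equation}
\end{lemma}

\begin{proof}
Let $y_0:=\proj_{S_0}(x_0)$. Given $y_{i-1}$, put
$p_\theta:=(1-\theta)y_{i-1}+\theta x_i$ for $\theta\in[0,1]$. Then
$d(p_\theta;S_i)\le s+\rho/2+\epsilon<\rho$. The function
$\theta\mapsto\|x_i-\proj_{S_i}(p_\theta)\|$ is therefore continuous, and its
value at $1$ is less than $s$. Let $\theta\in[0,1[$ be the first point where
it is at most $s$, and set
\[
y_i:=\proj_{S_i}(p_\theta),\qquad f_i:=\frac{\theta}{1-\theta}\,u_i,\qquad
\zeta_i:=\frac{p_\theta-y_i}{1-\theta}\in N^P(S_i;y_i).
\]
Then $y_i-y_{i-1}=f_i-\zeta_i$. Either $\theta=0$ or $\|u_i\|=s$, so
\begin{equation}\label{taut}
\langle f_i,u_i\rangle=s\|f_i\| .
\end{equation}
Put $b:=\|y_i-y_{i-1}\|+\ell_i$. We have $b\le2s+\rho/2\le2\rho/3$ and
$b\le\|\zeta_i\|+\|f_i\|+\ell_i$. The identity
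$\|\zeta_i\|^2=\langle\zeta_i,f_i\rangle+\langle\zeta_i,y_{i-1}-y_i\rangle$
and \eqref{pr2} give
\[
\|\zeta_i\|\le\|f_i\|+\ell_i+\frac{b^2}{2\rho}
\le\frac43(\|f_i\|+\ell_i)+\frac13\|\zeta_i\| .
\]
Thus we have constructed a chain. Again by \eqref{pr2},
\begin{equation}\label{react}
\langle\zeta_i,u_i\rangle\le\Big(\epsilon+\frac{2s^2}\rho\Big)\|\zeta_i\|
=\frac{sq}2\|\zeta_i\|\le sq(\ell_i+\|f_i\|).
\end{equation}
Finally,
\[
\tfrac12\|u_i\|^2-\tfrac12\|u_{i-1}\|^2+\tfrac12\|u_i-u_{i-1}\|^2
=\langle u_i,\,x_i-x_{i-1}-f_i+\zeta_i\rangle .
\]
Summing, and using \eqref{taut}, \eqref{react} and
$\frac12\|u_0\|^2\le s\epsilon$, we obtain \eqref{energy}.
\end{proof}

The first sum on the right of \eqref{energy} is controlled by the residual.

\begin{proposition}\label{prop:shadow}
Assume $(\mathsf A_1)$ and $(\mathsf A_2)$. Let $\epsilon,s,q$ be as in
Lemma~\ref{lem:chain}, and let $0<\eta\le\rho/6$. Let $x$ be admissible for a
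moving set $D$ with $\sup_t\Haus(C(t),D(t))\le\epsilon$, and let $e$ be its
residual density. Suppose that $a=t_0<\dots<t_N=b$ satisfy
\begin{equation}\label{fine}
(|dx|+\lambda)(]t_{i-1},t_i[)\le\eta,\qquad
\|x(t_i)-x(t_{i-1})\|+\exc(C(t_{i-1}),C(t_i))\le\frac\rho2 .
\end{equation}
Then there is a chain for $(C(t_i))$ with $\|y_i-x(t_i)\|\le s$ and
\begin{equation}\label{force}
(1-q)F\le\int_{]a,b]}\Big(\frac{e+\epsilon+2\eta}{s}+\frac{s}{2\rho}\Big)|dx|
+q\,\lambda(]a,b])+\epsilon .
\end{equation}
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:chain} with $S_i=C(t_i)$ and $x_i=x(t_i)$. If $t_i$ is
an atom of $|dx|$, then \eqref{test} with $z=y_i$ gives
$\langle w(t_i),u_i\rangle\le e(t_i)+\epsilon+s^2/(2\rho)$. For
$t\in\,]t_{i-1},t_i[$, take $z:=\proj_{C(t)}(y_{i-1})$. By \eqref{fine},
$\|x(t)-z-u_{i-1}\|\le\eta$. Hence \eqref{test} gives
\[
\langle w(t),u_i\rangle
\le e(t)+\epsilon+\frac{(s+\eta)^2}{2\rho}+\eta+\|u_i-u_{i-1}\|
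\le e(t)+\epsilon+\frac{s^2}{2\rho}+\frac{3\eta}2+\|u_i-u_{i-1}\| .
\]
The number $a_i:=|dx|(]t_{i-1},t_i[)$ is at most $\eta$, so
$a_i\|u_i-u_{i-1}\|\le\frac12\|u_i-u_{i-1}\|^2+\frac12\eta a_i$. Integrating
over $]t_{i-1},t_i]$ and summing, we get
\[
\sum_i\langle u_i,x_i-x_{i-1}\rangle
\le\int_{]a,b]}\Big(e+\epsilon+2\eta+\frac{s^2}{2\rho}\Big)|dx|
+\frac12\sum_i\|u_i-u_{i-1}\|^2 .
\]
Insert this in \eqref{energy} and divide by $s$.
\end{proof}

The first condition in \eqref{fine} can always be met, because the measures
are finite. It implies the second if the atoms of $|dx|+\lambda$ in $]a,b]$
have mass at most $\rho/3$.

\begin{theorem}\label{thm:main}
Assume $(\mathsf A_1)$ and $(\mathsf A_2)$. If $(C,x)$ has an approximation
of finite cost $\Lambda$, then $x$ has bounded variation and
\[
\Def_C(x)^2\le\Lambda .
\]
In particular, $x$ is a solution whenever $r_nV_n\to0$ and
$\epsilon_nV_n^2\to0$.
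\end{theorem}

\begin{proof}
Pass to a subsequence along which the lower limit defining $\Lambda$ is a
limit. Put $W_n:=V_n+\rho$ and $R_n:=r_n+\epsilon_nV_n$. Since
$\epsilon_nV_n^2$ is bounded, $\epsilon_nW_n\to0$ and $R_n\to0$. Define
\[
s_n:=\sqrt{\frac{2\rho R_n}{W_n}}+\frac{\sqrt{\epsilon_nW_n}+1/n}{W_n},\qquad
m_n:=\Big(\frac{e_n+\epsilon_n}{s_n}+\frac{s_n}{2\rho}\Big)|dx_n|,
\]
where $e_n$ is the residual density of $x_n$. Then $s_n\to0$ and
$\epsilon_n/s_n\to0$, so $q_n:=2\epsilon_n/s_n+4s_n/\rho\to0$. Moreover,
\[
m_n([0,T])=\frac{R_n}{s_n}+\frac{s_nV_n}{2\rho}
\le\sqrt{\frac{2R_nW_n}{\rho}}+o(1)=\sqrt\Lambda+o(1).
\]
Along a further subsequence, $m_n$ converges weakly$^*$ to a positive measure
$m$ with $m([0,T])\le\sqrt\Lambda$.

The set $J$ of times $t>0$ with $\|x(t)-x(t^-)\|+\lambda(\{t\})>\rho/4$ is
finite. Fix $a<b$ with $]a,b]\cap J=\emptyset$. For large $n$,
Proposition~\ref{prop:shadow} applies to $x_n$ on $[a,b]$, with $s=s_n$ and
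with $\eta=\eta_n$ so small that $\eta_nV_n/s_n\to0$. It gives chains
$(y_i^n,f_i^n,\zeta_i^n)$, on subdivisions $(t_i^n)$, such that
\begin{equation}\label{chains}
\max_i\|y_i^n-x(t_i^n)\|\to0,\qquad
\limsup_nF_n\le m([a,b]),\qquad
\limsup_n\sum_i\|\zeta_i^n\|\le2(\lambda+m)([a,b]).
\end{equation}

\smallskip
\noindent\textbf{Claim 1:} \emph{The mapping $x$ has bounded variation.}

\noindent\emph{Proof of Claim 1:} By \eqref{chains},
$\|x(b)-x(a)\|\le3(\lambda+m)([a,b])$ whenever $]a,b]\cap J=\emptyset$. So
the variation of $x$ on any such interval is at most $6(\lambda+m)([0,T])$.
The claim follows because $J$ is finite and $x$ has left limits.

\smallskip
Set $\nu:=|dx|+\lambda+m$, $v:=dx/d\nu$ and $\phi:=dm/d\nu$.

\smallskip
\noindent\textbf{Claim 2:} \emph{For $\nu$-almost every $a$ that is not an
atom of $\nu$, we have $d(-v(a);N^P(C(a);x(a)))\le\phi(a)$.}

\noindent\emph{Proof of Claim 2:} Let $z\in C(a)$ and $\xi:=z-x(a)$. Take
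$b>a$ with $]a,b]\cap J=\emptyset$, and put $\omega:=\nu(]a,b])$. Uniformly
in $i$,
\[
d(y_i^n+\xi;C(t_i^n))\le\|y_i^n-x(a)\|+d(z;C(t_i^n))\le\omega+o(1).
\]
Apply \eqref{pr2} to the normal $\zeta_i^n$ and the point $y_i^n+\xi$, sum
over $i$, and use \eqref{chains}. This gives
\[
\langle x(a)-x(b),\xi\rangle\le m([a,b])\,\|\xi\|
+2\nu([a,b])\Big(\omega+\frac{(\|\xi\|+\omega)^2}{2\rho}\Big).
\]
By the one-sided differentiation theorem for measures on the line (see
\cite{MV}), for $\nu$-a.e.\ $a$ the quotients $dx([a,b])/\nu([a,b])$ and
$m([a,b])/\nu([a,b])$ are defined and tend to $v(a)$ and $\phi(a)$ as
$b\downarrow a$. If such a point $a$ is not an atom, we obtain
\[
\langle-v(a),z-x(a)\rangle\le\phi(a)\|z-x(a)\|+\frac1\rho\|z-x(a)\|^2
\qquad\text{for all }z\in C(a).
\]
Write $-v(a)=\zeta+\tau$ as in Lemma~\ref{lem:der}, and take
$z=\proj_{C(a)}(x(a)-hv(a))$. Dividing by $h$ and letting $h\downarrow0$, we
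get $\|\tau\|^2=\langle-v(a),\tau\rangle\le\phi(a)\|\tau\|$, which is the
claim.

\smallskip
\noindent\textbf{Claim 3:} \emph{At every atom $a$ of $\nu$, we have
$-v(a)\in N^P(C(a);x(a))$.}

\noindent\emph{Proof of Claim 3:} We may assume that
$\Delta:=dx(\{a\})\ne0$. By uniform convergence,
$\Delta_n:=dx_n(\{a\})\to\Delta$. Since $e_n(a)\|\Delta_n\|\le r_n$, we get
$e_n(a)\to0$. Passing to the limit in \eqref{test} gives
$\langle-\Delta,z-x(a)\rangle\le\frac{\|\Delta\|}{2\rho}\|z-x(a)\|^2$ for all
$z\in C(a)$.

\smallskip
The distance to a cone is positively homogeneous, so Claims 2 and 3 yield
\[
\Def_C(x)=\int d\big(-v(t);N^P(C(t);x(t))\big)\,d\nu(t)
\le m([0,T])\le\sqrt\Lambda . \qedhere
\]
\end{proof}

\section{Characterization of the Limits and of Their Cost}\label{s5}

In this section $(\mathsf A_1)$--$(\mathsf A_3)$ hold and $x$ is a continuous
selection of $C$, possibly of infinite variation. We put
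\[
\Omega_x:=\{t\in[0,T]:x(t)\text{ is a thick point of }C(t)\}.
\]
We first show that no drift occurs on $\Omega_x$. The variation bound in the
proof adapts the classical interior-ball argument \cite{CMM,KMR} to a nonzero
residual.

\begin{proposition}\label{prop:rigid}
The set $\Omega_x$ is open in $[0,T]$. If $(C,x)$ has an approximation, then
$x$ is a solution on every compact interval contained in $\Omega_x$.
\end{proposition}

\begin{proof}
Let $t_0\in\Omega_x$. Choose $u,\gamma$ and $0<h\le\gamma\rho/18$ with
$\B_{\gamma h}[x(t_0)+hu]\subset C(t_0)$, and put $\omega:=\gamma h/8$.
Suppose that $\Haus(S,C(t_0))<\omega$, $\|y-x(t_0)\|<\omega$ and $\|w\|=1$.
There is $z\in S$ within $\omega$ of $x(t_0)+hu-\gamma hw$. Then
$\|y-z\|\le3h$, and
\begin{equation}\label{cone}
\langle w,y-z\rangle-\frac{\|y-z\|^2}{2\rho}
\ge\gamma h-h\langle w,u\rangle-2\omega-\frac{9h^2}{2\rho}
\ge\frac{\gamma h}2-h\langle w,u\rangle .
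\end{equation}
Take first $S=C(t)$ with $t$ near $t_0$, and $w=-\n$ with $\n$ a unit normal
at a point $y$ near $x(t)$. The left-hand side is nonpositive, so
$\langle\n,u\rangle\le-\gamma/2$. By Lemma~\ref{lem:thin}(a),
$t\in\Omega_x$.

Next let $[a,b]$ be a small neighborhood of $t_0$ in $[0,T]$. For large $n$,
use \eqref{cone} with $S=C_n(t)$, $y=x_n(t)$ and $w=(dx_n/|dx_n|)(t)$, and
integrate:
\[
\frac{\gamma h}2\var(x_n;[a,b])\le r_n+h\langle x_n(b)-x_n(a),u\rangle .
\]
The variations on $[a,b]$ are bounded, so the approximation restricted to
$[a,b]$ has cost zero. By Theorem~\ref{thm:main}, $x$ is a solution on
$[a,b]$. A finite covering completes the proof.
\end{proof}

For the converse, we build trajectories from short straight displacements,
each performed while the shape of the set is frozen.

\begin{definition}
Let $S$ be $\rho$-prox-regular, $y\in S$ and $\epsilon\ge0$. An
\emph{$\epsilon$-move} at $(S,y)$ is a vector $v\in\H$ together with a
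Hausdorff-continuous path $(K_\sigma)_{0\le\sigma\le1}$ of
$\rho$-prox-regular sets containing $0$, such that $K_0=S-y$ and
$\Haus(K_\sigma,K_0)\le\epsilon$. Its \emph{displacement} is $v$, its
\emph{length} is $\|v\|$, and its \emph{residual} is
\[
\sup_{z\in K_1}\Big(-\langle v,z\rangle-\frac{\|v\|}{2\rho}\|z\|^2\Big).
\]
For a finite family of moves, these three quantities are added. A vector
$\xi$ is \emph{$(\epsilon,\ell,r)$-realizable} at $(S,y)$ if it is a limit of
displacements of finite families of $\epsilon$-moves at $(S,y)$ with length
at most $\ell$ and residual at most $r$.
\end{definition}

The three quantities are positively homogeneous in $v$, and the residual
vanishes exactly when $-v\in N^P(K_1;0)$. At a thin point, normals can be
combined so as to cancel. Tilting all of them in one direction therefore
leaves a net displacement in that direction.

\begin{lemma}\label{lem:shear}
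Suppose that $0<\mu<1/\rho-1/\rho_0$. There is $\theta_0\in\,]0,1/2[$,
depending only on $\rho,\rho_0,\mu$, such that the following holds for
$0<\theta\le\theta_0$. At any thin point $y$ of a $\rho_0$-prox-regular set
$S$, every $\xi\in\H$ is
$\big(\epsilon_\theta,\frac{1+\theta}{\theta}\|\xi\|,0\big)$-realizable,
where
\[
\epsilon_\theta:=\frac{\theta^2}{2\mu(1-\theta)}+\theta^3 .
\]
\end{lemma}

\begin{proof}
We may assume $\|\xi\|=1$. Take $z_j,\n_j,\alpha_j$ from
Lemma~\ref{lem:thin}(b), with $\kappa<\min\{\rho,\theta^3/2\}$, and put
$v_j:=\alpha_j(\xi-\n_j/\theta)$. Then $\|\sum v_j-\xi\|\le\kappa/\theta$ and
$\sum\|v_j\|\le(1+\theta)/\theta$. As $\kappa$ is arbitrarily small, it
remains to find, for each $j$, an allowed path of sets such that
$\n':=\n_j-\theta\xi$ is normal to $K_1$ at $0$.

First pass from $S-y$ to $K:=S-z_j$ through the translates
$S-\proj_S((1-\sigma)y+\sigma z_j)$. They contain $0$ and stay within
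$2\kappa\le\theta^3$ of $S-y$. Then follow the sets $\Phi_\sigma(K)$, where
\[
\Phi_\sigma(z):=z+\sigma\,\psi(\langle z,\xi\rangle)\frac{\n'}{\|\n'\|^2},
\qquad \psi(a):=\int_0^a(\theta-\mu|b|)_+\,db .
\]
We have $\|\n'\|\ge1-\theta$ and $|\psi|\le\theta^2/(2\mu)$. So the whole
path is continuous, its sets contain $0$, and it stays within
$\epsilon_\theta$ of $S-y$.

Write $\Phi=\Phi_\sigma$. The map $\Phi-\mathrm{Id}$ is Lipschitz with
constant $\theta':=\theta/(1-\theta)<1$, so $\Phi$ is a bi-Lipschitz
homeomorphism of $\H$. Also,
\[
\|\Phi(z')-\Phi(z)-D\Phi(z)(z'-z)\|\le\frac{\mu}{2(1-\theta)}\|z'-z\|^2 .
\]
Consequently $\zeta\in N^P(\Phi(K);\Phi(z))$ if and only if
$D\Phi(z)^*\zeta\in N^P(K;z)$. For such $\zeta$ and all $z'\in K$,
\[
\langle\zeta,\Phi(z')-\Phi(z)\rangle\le\frac{\|\zeta\|}{2(1-\theta')^2}
\Big(\frac{1+\theta'}{\rho_0}+\frac{\mu}{1-\theta}\Big)
\|\Phi(z')-\Phi(z)\|^2 .
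\]
Since $1/\rho_0+\mu<1/\rho$, the set $\Phi(K)$ is $\rho$-prox-regular when
$\theta_0$ is small. Finally, $D\Phi_1(0)^*\n'=\n'+\theta\xi=\n_j$, so
$\n'\in N^P(\Phi_1(K);0)$.
\end{proof}

Instead of deforming the set, one may accept a small residual. This gives the
exact constant, whatever the curvature of the set.

\begin{lemma}\label{lem:zigzag}
Let $S$ be $\rho$-prox-regular, $y\in S$, $\|w\|=1$ and
$\delta:=d(-w;N^P(S;y))$.
\begin{enumerate}
\item[(a)] The vector $w$ is $(0,1,2\rho\delta)$-realizable at $(S,y)$.
\item[(b)] If $S$ has empty interior, $\delta>0$ and $0<h\le\rho/8$, then $w$
is $\big(0,\frac\rho h,\frac{h\delta^2}{2}(1+\frac{2h}\rho)\big)$-realizable
at $(S,y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume $y=0$, and put
\[
\Psi(c):=\|c\|^2-d(c;S)^2=\sup_{z\in S}\big(2\langle c,z\rangle-\|z\|^2\big).
\]
If $\|c\|=\rho$, the $0$-move $-c/\rho$ has residual $\Psi(c)/(2\rho)$. Let
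$\zeta$ be the projection of $-w$ onto $N^P(S;0)$, so that
$1-\delta\le\|\zeta\|\le1$.

(a) We have $d(-\rho w;S)\ge d(\rho\zeta;S)-\rho\delta\ge\rho(1-2\delta)$.
Hence the single move $w$ has residual
$\Psi(-\rho w)/(2\rho)\le\rho-d(-\rho w;S)\le2\rho\delta$.

(b) Put $c:=-hw$ and $\bar z:=\proj_S(c)$, so that
$\|\bar z\|\le2h\le\rho/4$. The affine function
$A(c'):=2\langle c',\bar z\rangle-\|\bar z\|^2$ satisfies $A(c)=\Psi(c)$. We
approximate $c$ by convex combinations of points of norm $\rho$ at which
$\Psi$ is close to $A$.

Let $z\in S$ with $\|z\|\le\rho/2$, and let $\n$ be a unit normal at $z$.
Since $0\in S$, we have $\|z+\rho\n\|\ge\rho$. So there is
$d\in[\rho/2,\rho]$ such that $c':=z+d\n$ has norm $\rho$. As $z$ is a
nearest point to $c'$ in $S$, we get
$\Psi(c')=2\langle c',z\rangle-\|z\|^2$.

The point $\bar z$ is thin. Apply the preceding observation to the pairs
$(z_j,\n_j)$, $j\ge1$, given by Lemma~\ref{lem:thin}(b) at $\bar z$ with
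$\kappa\le\rho/4$. We obtain points $c_j=z_j+d_j\n_j$ of norm $\rho$ with
$\Psi(c_j)=A(c_j)+O(\kappa)$. Their convex combination with weights
proportional to $\alpha_j/d_j$ is $\bar z+O(\kappa)$. If $c\ne\bar z$, apply
the observation also to $\bar z$ and the normal $(c-\bar z)/\|c-\bar z\|$.
This gives $c_0$ of norm $\rho$ such that $\Psi(c_0)=A(c_0)$ and $c$ lies on
the segment from $\bar z$ to $c_0$. In either case there are convex weights
$\beta_j$ with
\[
\sum\beta_jc_j=c+O(\kappa),\qquad \sum\beta_j\Psi(c_j)=\Psi(c)+O(\kappa).
\]
The $0$-moves $-\beta_jc_j/h$ have total displacement $w+O(\kappa)$, length
$\rho/h$, and residual $\Psi(c)/(2h)+O(\kappa)$. For $z\in S$, \eqref{pr}
gives $\langle-w,z\rangle\le\delta\|z\|+\|z\|^2/(2\rho)$. Therefore
\[
\frac{\Psi(c)}{2h}\le\sup_{a\ge0}
\Big(\delta a+\frac{a^2}{2\rho}-\frac{a^2}{2h}\Big)
=\frac{h\delta^2}{2(1-h/\rho)}<\frac{h\delta^2}2\Big(1+\frac{2h}\rho\Big).
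\]
Letting $\kappa\to0$ proves (b).
\end{proof}

We now assemble moves into trajectories. Call a subdivision
$0=t_0<\dots<t_N=T$ \emph{$\kappa$-fine} if
$\|x(t)-x(t')\|+\Haus(C(t),C(t'))\le\kappa$ whenever $t,t'$ belong to the
same interval $I_i:=[t_{i-1},t_i]$. Such subdivisions exist for every
$\kappa>0$. A move \emph{based in} $I_i$ is a move at $(C(t),x(t))$ for some
$t\in I_i$.

\begin{lemma}\label{lem:glue}
Fix a $\kappa$-fine subdivision.
\begin{enumerate}
\item[(a)] Suppose that for each $i$ there is a finite family of
$\epsilon$-moves based in $I_i$ whose displacement is within $\kappa/N$ of
$x(t_i)-x(t_{i-1})$. Then there are a Hausdorff-continuous moving set $D$ and
a continuous piecewise affine selection $y$ of $D$ with
\[
y(0)=x(0),\qquad\|y-x\|_\infty\le5\kappa,\qquad
\sup_t\Haus(D(t),C(t))\le\epsilon+6\kappa .
\]
Moreover, $\var(y;[0,T])$ and $\mathcal R_D(y)$ are the total length and the
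total residual of the moves.
\item[(b)] Suppose that $x$ has bounded variation on $I_i$ and that $w(t)$ is
$(\epsilon,\ell(t),r(t))$-realizable at $(C(t),x(t))$ for $|dx|$-a.e.\
$t\in I_i$, with $\ell$ and $r$ integrable. Then a family as in (a) exists
for this $i$, with length at most $\int_{I_i}\ell\,|dx|+\kappa/N$ and
residual at most $\int_{I_i}r\,|dx|+\kappa/N$. Its residual is zero if
$r\equiv0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Divide each displacement in the $i$th family by a large integer $M$, and
run through the resulting list $M$ times. The totals are unchanged. The total
displacement has norm at most $2\kappa$, so for large $M$ all partial sums
have norm at most $3\kappa$.

We construct $D(t)=y(t)+K(t)$, starting from $y(0)=x(0)$ and with
$K(t_i)=C(t_i)-x(t_i)$. On successive subintervals of $I_i$, perform three
steps for each move in the list, where $t'$ denotes its base time.
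\begin{itemize}
\item With $y$ at rest, deform $K$ through the sets $C(\cdot)-x(\cdot)$ to
$C(t')-x(t')$, and then along the path of the move to $K_1$.
\item With $K=K_1$ frozen, move $y$ affinely by the displacement of the move.
\item With $y$ at rest, undo the deformation.
\end{itemize}
On a last subinterval, keep $y$ at rest and deform $K$ to $C(t_i)-x(t_i)$.
For $t\in I_i$,
\[
\|y(t)-x(t)\|\le\|y(t)-y(t_{i-1})\|+\|y(t_{i-1})-x(t_{i-1})\|
+\|x(t_{i-1})-x(t)\|\le5\kappa,
\]
and $\Haus(K(t),C(t)-x(t))\le\epsilon+\kappa$. The variation and the residual
of $y$ come only from the second steps, where they equal those of the moves.

(b) By the mean value theorem for Bochner integrals,
$\int_{I_i}(w,\ell,r)\,|dx|$ is a limit of finite sums
$\sum_ka_k(w,\ell,r)(t'_k)$, with $a_k\ge0$ and with the $t'_k$ in any
prescribed subset of $I_i$ of full measure. Choose such a sum close to the
integral. Realize each $w(t'_k)$ with a small error, multiply the
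displacements by $a_k$, and take the union of the families.
\end{proof}

We can now answer the first part of the question.

\begin{theorem}\label{thm:closure}
Assume $(\mathsf A_1)$--$(\mathsf A_3)$, and suppose that $\rho<\rho_0$ or
that the values of $C$ are bounded. For a continuous selection $x$ of $C$,
the following assertions are equivalent.
\begin{enumerate}
\item[(i)] The pair $(C,x)$ has an approximation.
\item[(ii)] The pair $(C,x)$ has an exact approximation in which $C_n$ is
Hausdorff-continuous, $x_n$ is Lipschitz, and $x_n(0)=x(0)$.
\item[(iii)] The mapping $x$ is a solution on every compact interval
contained in $\Omega_x$.
\end{enumerate}
In particular, if every $C(t)$ has empty interior, then every continuous
selection satisfies (ii).
\end{theorem}

\begin{proof}
The implication (ii)$\Rightarrow$(i) is trivial, and (i)$\Rightarrow$(iii) is
Proposition~\ref{prop:rigid}. Assume (iii), and suppose first that
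$\rho<\rho_0$. Fix $\mu$ and $\theta$ as in Lemma~\ref{lem:shear}, and a
$\kappa$-fine subdivision. If $I_i\subset\Omega_x$, then $w(t)$ is
$(0,1,0)$-realizable for $|dx|$-a.e.\ $t\in I_i$, and we use
Lemma~\ref{lem:glue}(b). Otherwise $x(t)$ is thin for some $t\in I_i$, and we
apply Lemma~\ref{lem:shear} there with $\xi=x(t_i)-x(t_{i-1})$. In both cases
we get $\epsilon_\theta$-moves with zero residual.
Lemma~\ref{lem:glue}(a) gives (ii) as $\theta,\kappa\to0$.

Suppose now that $\rho=\rho_0$ and that the values of $C$ are bounded. Their
diameters are uniformly bounded by $(\mathsf A_3)$. Construct $(D,y)$ as
above with $\rho'<\rho$ in place of $\rho$, and replace $D(t)$ by
$y(t)+\frac{\rho}{\rho'}(D(t)-y(t))$. The new set is $\rho$-prox-regular, has
the same normal cone at $y(t)$, and is within
$(\rho/\rho'-1)\operatorname{diam}D(t)$ of $D(t)$. A diagonal choice with
$\rho'\uparrow\rho$ gives (ii).
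\end{proof}

The next theorem answers the second part.

\begin{theorem}\label{thm:cost}
Assume $(\mathsf A_1)$--$(\mathsf A_3)$, and let $x$ be a continuous
selection of $C$ with bounded variation.
\begin{enumerate}
\item[(a)] If every $C(t)$ has empty interior, then
\[
\Def_C(x)^2=\min\Big\{\liminf_{n\to\infty}\frac2\rho V_n(r_n+\epsilon_nV_n):
(C_n,x_n)\text{ is an approximation of }(C,x)\Big\}.
\]
The minimum is attained with $\epsilon_nV_n^2\to0$ and with each $C_n(t)$ a
translate of a value of $C$.
\item[(b)] If $\rho<\rho_0$ and $x$ satisfies condition (iii) of
Theorem~\ref{thm:closure}, then $(C,x)$ has an exact approximation whose cost
satisfies
\[
\Def_C(x)^2\le\Lambda\le\frac{\Def_C(x)^2}{1-\rho/\rho_0}.
\]
In particular, the least cost of such an $x$ is $\Def_C(x)^2$ when the values
of $C$ are convex.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds are Theorem~\ref{thm:main}. Put
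$\Delta:=\Def_C(x)=\int\delta\,|dx|$.

(a) Let $s>0$. Where $\delta(t)\ge8s/\rho$, use Lemma~\ref{lem:zigzag}(b)
with $h=s/\delta(t)$. This gives
\[
\ell(t)=\frac{\rho\,\delta(t)}{s},\qquad
r(t)=\frac{s\,\delta(t)}2+\frac{s^2}{\rho}.
\]
Elsewhere use Lemma~\ref{lem:zigzag}(a), with $\ell(t)=1$ and
$r(t)=2\rho\delta(t)$. This second region contributes at most
$16s\,|dx|(\{0<\delta<8s/\rho\})=o(s)$ to the residual as $s\to0$.
Lemma~\ref{lem:glue}, with $\epsilon=0$ and $\kappa=s^3$, produces
trajectories converging uniformly to $x$. Their variation, residual and
Hausdorff error satisfy
\[
V_s\le\frac{\rho\Delta}{s}+O(1),\qquad r_s\le\frac{s\Delta}2+o(s),\qquad
\epsilon_s\le6s^3 .
\]
Hence $\epsilon_sV_s^2\to0$ and $\limsup\frac2\rho V_sr_s\le\Delta^2$. Only
$0$-moves were used, so all the sets are translates of values of $C$.

(b) Fix $0<\mu<1/\rho-1/\rho_0$. Write $w(t)=-\zeta(t)+\xi(t)$, where
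$\zeta(t)$ is the projection of $-w(t)$ onto the normal cone. Then
$\|\zeta(t)\|\le1$ and $\|\xi(t)\|=\delta(t)$. Since $\Omega_x$ is open,
(iii) gives $\xi=0$ $|dx|$-a.e.\ on $\Omega_x$. The $0$-move $-\zeta(t)$ has
zero residual. By Lemma~\ref{lem:shear}, $w(t)$ is therefore
$\big(\epsilon_\theta,1+\frac{1+\theta}\theta\delta(t),0\big)$-realizable
$|dx|$-a.e. Lemma~\ref{lem:glue}, with $\kappa=\theta^3$ and $\theta\to0$,
gives an exact approximation of cost at most
\[
\lim_{\theta\to0}\frac2\rho\,(\epsilon_\theta+6\theta^3)
\Big(\frac\Delta\theta+O(1)\Big)^2=\frac{\Delta^2}{\rho\mu}.
\]
A diagonal choice with $\mu\uparrow1/\rho-1/\rho_0$ gives the upper bound.
For convex values, take $\rho_0=\infty$.
\end{proof}

\begin{remark}
Neither of the conditions $r_nV_n\to0$ and $\epsilon_nV_n^2\to0$ in
Theorem~\ref{thm:main} can be replaced by a positive bound, however small.
To see this, apply parts (a) and (b), respectively, to a slow motion along a
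fixed line in the plane.
\end{remark}

\section{Stability under Perturbations of Bounded
\texorpdfstring{$p$}{p}-Variation}\label{s6}

A bound on the $p$-variation of a moving set, with $p>1$, gives no bound on
the length of its solutions. Nevertheless, applying Lemma~\ref{lem:chain} at
every dyadic scale removes the length from the estimate. The summation over
scales is similar to the one behind Young's integral \cite{Young}.

\begin{theorem}\label{thm:pvar}
Assume $(\mathsf A_1)$ and $(\mathsf A_2)$, and let $1\le p<3/2$ and $M>0$.
There are $c,\bar\epsilon>0$, depending only on $p$, $M$, $\rho$ and
$\lambda([0,T])$, with the following property. Let
$0<\epsilon\le\bar\epsilon$, and let $D$ be a Hausdorff-continuous moving set
such that
\[
\sup_t\Haus(C(t),D(t))\le\epsilon,\qquad
\sum_i\Haus(D(t_{i-1}),D(t_i))^p\le M\quad\text{for every subdivision}.
\]
If $x$ and $\tilde x$ are continuous solutions for $C$ and $D$, respectively,
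with $\|x(0)-\tilde x(0)\|\le\epsilon$, then
\[
\|x-\tilde x\|_\infty\le c\,\epsilon^{3/2-p}.
\]
The exponent is optimal. For $p\ge3/2$, the same hypotheses do not imply that
$\|x-\tilde x\|_\infty\to0$ as $\epsilon\to0$.
\end{theorem}

\begin{proof}
Below, $c$ may change from line to line, and $\bar\epsilon$ is taken small in
terms of the stated parameters. For $k\ge0$ put
\[
\epsilon_k:=2^{1-k}\epsilon,\qquad s_k:=\sqrt{\rho\epsilon_k},\qquad
q_k:=\frac{2\epsilon_k}{s_k}+\frac{4s_k}\rho=6\sqrt{\epsilon_k/\rho}.
\]
Let $D_0:=C$ and $\lambda_0:=\lambda$. For $k\ge1$, let $D_k$ be the
right-continuous step map that starts at $D(0)$ and is reset to $D(t)$ each
time its Hausdorff distance to $D(t)$ reaches $\epsilon_k/2$. There are at
most $M(\epsilon_k/2)^{-p}$ resets. Thus $D_k$ satisfies $(\mathsf A_2)$ with
the measure $\lambda_k$ that gives mass $\epsilon_k/2$ to each reset. For all
$k\ge0$ we have
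\[
\Haus(D_k(t),D(t))\le\frac{\epsilon_k}2,\qquad
\Haus(D_k(t),D_{k+1}(t))\le\epsilon_k,\qquad
L_k:=\lambda_k([0,T])\le c\,\epsilon_k^{1-p}.
\]
Because $1\le p<3/2$,
\begin{equation}\label{series}
\sum_{k\ge0}\big(q_k(L_k+L_{k+1})+q_k+s_k+\epsilon_k\big)
\le c\,\epsilon^{3/2-p}.
\end{equation}

Fix $t\in[0,T]$ and a large integer $J$. Choose a subdivision $(t_i)$
containing $t$ such that $\Haus(D(t_{i-1}),D(t_i))\le\epsilon$ and such that
each $]t_{i-1},t_i[$ has measure at most $\epsilon_J$ for
$|dx|+|d\tilde x|+\lambda+\lambda_J$. Then
$\exc(D_k(t_{i-1}),D_k(t_i))\le3\epsilon$ for all $k$.

Apply Proposition~\ref{prop:shadow} to $\tilde x$ and to $x$, with parameters
$(\epsilon_J,s_J)$ and $\eta=\epsilon_J$. Both residual densities vanish. We
obtain a chain $y^J$ for $(D_J(t_i))$ within $s_J$ of $(\tilde x(t_i))$, and
a chain $y$ for $(C(t_i))$ within $s_J$ of $(x(t_i))$. Since $x$ and
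$\tilde x$ have finite variation and $q_JL_J\to0$, \eqref{force} shows that
their forces $F_J$ and $F$ tend to zero as $J\to\infty$.

\smallskip
\noindent\textbf{Claim 1:} \emph{There is a chain $y^0$ for $(C(t_i))$ with}
\[
\max_i\|y_i^0-\tilde x(t_i)\|\le c\,\epsilon^{3/2-p},\qquad
F_0\le c\,(F_J+\epsilon^{3/2-p}).
\]
\emph{Proof of Claim 1:} For $k=J-1,\dots,0$, apply Lemma~\ref{lem:chain} to
the points $y_i^{k+1}$ and the sets $D_k(t_i)$, with parameters
$(\epsilon_k,s_k)$, to get a chain $y^k$. All these points stay within
$\sum_js_j$ of $\tilde x(t_i)$, so the step-size hypothesis of the lemma
holds. With $u_i=y_i^{k+1}-y_i^k$, inequality \eqref{pr2} for the set
$D_{k+1}(t_i)$ gives
\[
\langle u_i,y_i^{k+1}-y_{i-1}^{k+1}\rangle
=\langle u_i,f_i^{k+1}\rangle+\langle\zeta_i^{k+1},y_i^k-y_i^{k+1}\rangle
\le s_k\|f_i^{k+1}\|+\frac{s_kq_k}{2}\|\zeta_i^{k+1}\| .
\]
Hence \eqref{energy} yields
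\[
(1-q_k)F_k\le(1+q_k)F_{k+1}+q_k(L_k+L_{k+1})+\epsilon_k .
\]
By \eqref{series}, $\prod_k\frac{1+q_k}{1-q_k}\le2$ when $\bar\epsilon$ is
small. Iterating proves the claim.

\smallskip
\noindent\textbf{Claim 2:} \emph{For large $J$, we have
$\max_i\|y_i-y_i^0\|\le c\,(\|y_0-y_0^0\|+F+F_0)$.}

\noindent\emph{Proof of Claim 2:} Put $a_i:=\|y_i-y_i^0\|$ and
$b_i:=(\|\zeta_i\|+\|\zeta_i^0\|)/(2\rho)$. Subtract the two chain relations,
take the inner product with $y_i-y_i^0$, and use \eqref{pr}. This gives
\[
(1-b_i)\,a_i\le a_{i-1}+\|f_i\|+\|f_i^0\| .
\]
Here $b_i\le(6\epsilon+F+F_0)/\rho\le1/2$ and
$\sum_ib_i\le(2L_0+F+F_0)/\rho\le c$. The claim follows from
$(1-b_i)^{-1}\le\exp(2b_i)$.

\smallskip
Since $\|y_0-y_0^0\|\le s_J+\epsilon+c\,\epsilon^{3/2-p}$, the two claims give
\[
\|x(t)-\tilde x(t)\|\le c\,(\epsilon^{3/2-p}+s_J+F+F_J).
\]
Letting $J\to\infty$ proves the estimate.

In Example~\ref{ex}, the sets $D_\epsilon$ satisfy the hypotheses with
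$M=2^pT$, and $x\equiv0$. For $p<3/2$, formula \eqref{drift} shows that the
exponent cannot be improved. The family with $p=3/2$ is bounded in
$p'$-variation for every $p'\ge3/2$, and its solutions do not converge to
$x$.
\end{proof}

\section*{Concluding remarks}

A vanishing residual identifies the limit as a solution wherever the
constraint has an interior cone. At thin points it must be weighed against
the length of the trajectory, and the relevant quantity is
$V(r+\epsilon V)$. A stopping criterion for problems with equality
constraints or cusps should therefore monitor this product as well as the
residual.

Two matters are not settled here. For nonconvex sets that have both interior
points and thin points, Theorem~\ref{thm:cost} determines the least cost only
up to the factor $(1-\rho/\rho_0)^{-1}$. Also, Theorem~\ref{thm:main} allows
jumps, whereas the converse results of Section~\ref{s5} are proved for
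continuous limits.

\end{document}
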